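\documentclass[acmsmall,screen,nonacm]{acmart}
\usepackage{amsmath,amsthm,algorithm,algorithmic}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\imb}{imb}

\begin{document}

\title{Approximate counterfactual simulation of monotone spending dynamics in polylogarithmically many rounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A counterfactual for an advertising platform is computed by replaying a log of $N$ auctions among $K$ campaigns, where each auction depends on the spend produced by the earlier ones. We show that an approximate replay needs only polylogarithmically many parallel rounds if spends never decrease and two monotonicity conditions hold: each step preserves the order between spend vectors, and higher past spend never raises the revenue of an auction. For every such rule, given as a black box, and every order of the events, a randomized algorithm computes the whole trajectory with $\ell_1$ error at most $\eps$ times the total revenue. It uses $O(\eps^{-2}\log^7(NK/\eps))$ rounds of polynomially many evaluations. The rule may depend on the full spend vector, which covers first-price auctions of divisible impressions with budget pacing.

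For ordinary first-price auctions with hard budgets, the final spends are estimated deterministically in polylogarithmically many passes, with an extra error proportional to the budget overshoot. If either monotonicity condition is dropped, $\Omega(K/\log K)$ rounds of polynomially many evaluations are needed. For second-price auctions, approximating the revenue is P-hard.
\end{abstract}

\maketitle

\section{Introduction}
This paper studies how much of the replay of a budgeted market has to be done sequentially.

A platform holds a log of $N$ auctions among $K$ campaigns and wants to know what each campaign would have spent under another auction rule. A campaign leaves when its budget is gone, and its competitors then win its impressions and run out earlier. Heymann~\cite{heymann} calls such one-way switches \emph{burnout variables} and asks for a replay that suits frameworks like MapReduce. His parallel algorithm uses one round per exhausted budget. Its analysis assumes a random order of events and a smoothness parameter $\gamma$, and the error bound carries a factor $(1+\gamma)^K$. His faster method, \textsc{sort2aggregate}, comes without a convergence guarantee. He singles out, as the remaining challenge, rules that depend on the past through more than the set of active campaigns.

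\paragraph{Pacing}
That challenge arises as soon as a platform paces its campaigns, that is, lowers the bids of those that spend ahead of schedule. Any auction can then change the bids in the next one. There are no longer $K$ switching times between which the log can simply be summed, so even a bound of $K$ rounds is not evident.

\paragraph{Contributions}
Our main result, Theorem~\ref{th:main}, meets this challenge for monotone rules (Assumption~\ref{as:state}). The rule is a black box that may depend on time and on the whole spend vector, and the order of events is arbitrary. In $O(\eps^{-2}\log^7(NK/\eps))$ rounds we compute a trajectory whose one-step errors, \emph{summed over all campaigns and all events}, are at most $\eps$ times the revenue. This bounds the error at every time, and the sum can be checked in one further round.

The theorem rests on a new algorithm for monotone burnout rules (Theorem~\ref{th:burnout}). For first-price auctions, each of its rounds is one deterministic pass over the log. We also obtain capping-out times that are nearly consistent with the budgets when bids are small (Corollary~\ref{cor:times}), which is what the first step of \textsc{sort2aggregate} is meant to supply.

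Section~\ref{sec:limits} shows that the assumptions are needed. Without either monotonicity condition, almost $K$ rounds are required even when all events are identical. Second-price replay is P-hard to approximate, and shuffling the log does not help. If increments may be negative, approximation is as hard as evaluating comparator circuits.

\section{Related work}
\paragraph{Parallel simulation}
Apart from~\cite{heymann}, the closest work is that of Farias et al.~\cite{farias}. They simulate fulfillment policies exactly by Picard iteration, in at most one more iteration than there are exhausted resources. General parallel-in-time methods include parareal~\cite{parareal}. Gonzalez et al.~\cite{gonzalez} obtain fast parallel evaluation of smooth recurrences that forget perturbations. Our systems need not be differentiable, and they may carry a perturbation forever.

\paragraph{Greedy and stable matching}
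With unit bids and unit budgets, first-price replay is greedy bipartite matching. Its exact evaluation is complete for the class CC of comparator circuits, which is conjectured not to lie in NC~\cite{ms,cfl}. Stable matchings can be found in parallel time roughly the square root of the input size~\cite{fmp}, and greedy matching has polylogarithmic depth when the edges are randomly ordered~\cite{bfs}. Truncated deferred acceptance estimates the size of a stable matching when degrees are bounded~\cite{floreen}. For unbounded degrees, \cite{or,cc} use preference quantiles to find matchings blocked by an $\eps$ fraction of the edges. That guarantee does not control the distance to the true spends.

\paragraph{Throttling}
Chen, Kroer and Kumar~\cite{ckk} study markets where each campaign participates with a constant probability. They compute approximate first-price equilibria by raising these probabilities from below, and they prove PPAD-hardness for second price. Our inner loop adapts their dynamics, and our second-price reduction uses price-setting bidders as theirs does. A throttling equilibrium ignores the order of the log and can be far from the replay.

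\paragraph{Monotone systems}
Our conditions are analogues of substitutability and the law of aggregate demand~\cite{hm}, and describing an outcome by cutoffs is standard in matching theory~\cite{al}. The link between order preservation and $\ell_1$ nonexpansiveness is due to Crandall and Tartar~\cite{ct}. We also use a proximal term~\cite{rock} and the idea from~\cite{heymann} of relaxing activations to random ones. The new ingredients are an adaptive refinement that removes the bias of this relaxation, and a reduction from state-dependent rules to burnout rules.

\section{Model of monotone spending dynamics}
The log is an arbitrary sequence $e_1,\dots,e_N$, and an event may carry its timestamp. The set $\cC$ of campaigns has size $K$. Vectors are ordered coordinatewise, $|y|$ is the $\ell_1$ norm, and $y_+=\max(y,0)$. The vector of cumulated spends after $n$ events is $s_n$, with $s_0=0$, so the revenue is $|s_N|$. Throughout, $0<\eps\le1/2$.

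\paragraph{Burnout rules}
In the model of~\cite{heymann}, campaign $c$ has a budget $b^c>0$ and
\begin{equation}\label{eq:burn}
s_n=s_{n-1}+f(e_n,a_{n-1}),\qquad a_n^c=\one[s_n^c<b^c].
\end{equation}
Here $f(e,\cdot):\{0,1\}^\cC\to\mathbb{R}_+^\cC$, and $f^c(e,a)=0$ whenever $a^c=0$.

\begin{assumption}[Monotone burnout rule]\label{as:burn}
For every event $e$ and all $a\le a'$:
(i) $f^c(e,a)\ge f^c(e,a')$ for every $c$ with $a^c=1$;
(ii) $|f(e,a)|\le|f(e,a')|$.
\end{assumption}

In words, removing competitors does not lower the spend of a campaign and does not raise the revenue. This holds for first-price auctions with any bids, reserve prices and fixed tie-breaking. It also holds with several slots, if the $k$th highest bidder pays its bid times a weight that decreases with $k$.

\paragraph{State-dependent rules}
More generally, let $g(e,\cdot):\mathbb{R}_+^\cC\to\mathbb{R}_+^\cC$ and
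\begin{equation}\label{eq:state}
s_n=T_n(s_{n-1}),\qquad T_n(s)=s+g(e_n,s).
\end{equation}

\begin{assumption}[Monotone state-dependent rule]\label{as:state}
For every $n$ and all $s\le s'$:
(i) $T_n(s)\le T_n(s')$;
(ii) $|g(e_n,s)|\ge|g(e_n,s')|$.
\end{assumption}

The main example is a paced first-price auction of a divisible impression. When its spend is $u$, campaign $c$ bids $\varphi^c(e,u)\ge0$, which can be any nonincreasing function of $u$. For instance, it can be a value multiplied by $\exp(-\lambda(u-\text{target at that time}))$, and zero once the budget is reached. The impression is sold continuously to the highest current bidder at its bid.

To check the assumption, view each pair $(c,u)$ with $u\ge s^c$ as an infinitesimal order. Orders are served by decreasing bid, with ties broken by $c$ and then by $u$, until the supply is gone. Raising $s$ deletes orders. A remaining order that was served is still served, which gives (i). The revenue is the largest one obtainable from the available orders, which gives (ii).

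\paragraph{Rounds}
A \emph{round} is a batch of evaluations of the rule whose arguments depend only on earlier rounds and on random bits. Between rounds, our algorithms perform only sums, prefix minima and coordinatewise updates. With unit-cost real operations, their round counts therefore bound their parallel time up to logarithmic factors.

\section{Sequential simulation}
We first describe the sequential replay~\eqref{eq:burn} without reference to its order of execution. A \emph{cutoff vector} $\tau\in\{0,\dots,N\}^\cC$ lets campaign $c$ take part in the events $n\le\tau^c$. The resulting spends
\[
S(\tau)=\sum_{n=1}^N f\bigl(e_n,(\one[n\le\tau^c])_{c\in\cC}\bigr)
\]
can be computed in one round. The \emph{imbalance} of $\tau$ adds up the overspending and the budget left unused by campaigns that were stopped:
\[
\imb(\tau)=\sum_c\bigl(S^c(\tau)-b^c\bigr)_+ +\sum_{c:\,\tau^c<N}\bigl(b^c-S^c(\tau)\bigr)_+ .
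\]
Let $\theta_*^c$ be the first $n$ with $s_n^c\ge b^c$, or $N$ if there is none. Then $S(\theta_*)=s_N$, and $\imb(\theta_*)$ is the total overshoot $|(s_N-b)_+|$.

The next two facts take the place of the smoothness assumption of~\cite{heymann}. All proofs are in the appendix.

\begin{lemma}\label{lem:compare}
Under Assumption~\ref{as:burn}, let $\tau,\theta$ be cutoff vectors and $D\subseteq\cC$, with $\tau\le\theta$ on $D$ and $\tau\ge\theta$ outside $D$. Then
\[
\sum_{c\in D}S^c(\tau)\le\sum_{c\in D}S^c(\theta),\qquad
\sum_{c\notin D}S^c(\tau)\ge\sum_{c\notin D}S^c(\theta).
\]
\end{lemma}

\begin{lemma}[after~\cite{ct}]\label{lem:ct}
Under Assumption~\ref{as:state}, $|T_n(s)-T_n(s')|\le|s-s'|$ for all $s,s'$.
\end{lemma}

These facts do not make the natural iteration fast. Suppose all bids and budgets equal one, and all events rank the campaigns in the same way. If each campaign repeatedly resets its cutoff in response to the others, starting from $\tau=0$, then one campaign settles per round. Our algorithm avoids this by letting many campaigns share a long stretch of the log, each with a small probability.

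\section{Parallel simulation}
Throughout this section, Assumption~\ref{as:burn} holds. Let $B=|b|$ and $\beta=\min_c b^c$. Let $V=\sum_n|f(e_n,\one)|$ be the revenue without budgets, which takes one round to compute. Set $H=N+(V+B)/\beta+1/\eps$, and note that $K\le H$. The parameters are
\begin{gather*}
R=\bigl\lceil 6(1+\lceil\log_2N\rceil)/\eps\bigr\rceil,\qquad
\Lambda=3+V/\beta,\qquad \eta=1/(12\ln\Lambda),\\
\kappa=\eps\beta/(24B),\qquad I=\lceil(R/\eta)\ln(2/\kappa)\rceil .
\end{gather*}

\paragraph{Random cutoffs}
Each campaign keeps its own grid of integers $0=t_0<\dots<t_m=N$, where $m=m^c$, and a \emph{position} $x^c\in[0,m^c]$. If $x^c=m^c$, its cutoff is $N$. Otherwise write $x^c=j+u$, with $j$ an integer and $0\le u<1$. The \emph{cell} of the campaign is then $[t_j,t_{j+1}]$, and its cutoff is
\[
\tau^c=t_{j+1}\ \text{ with probability }\ q(u)=\frac{\Lambda^u-1}{\Lambda-1},
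\qquad \tau^c=t_j\ \text{ otherwise}.
\]
Cutoffs are independent across campaigns, and we write $\bar S(x)=\mathbb{E}\,S(\tau)$.

Each round of Algorithm~\ref{alg} computes an estimate $\tilde S(x)$ such that
\begin{equation}\label{eq:est}
\bar S^c(x)\le\tilde S^c(x)\le\bar S^c(x)+\kappa\beta\qquad\text{for all }c .
\end{equation}
For a black-box rule this is done by sampling. For a single-slot first-price auction with bids $v_n^c$, put $\pi_n^c=\mathbb{P}(\tau^c\ge n)$. Then one pass over the sorted bids gives the exact value
\begin{equation}\label{eq:closed}
\bar S^c(x)=\sum_n v_n^c\,\pi_n^c\prod_{c'\text{ ranked above }c\text{ in }e_n}(1-\pi_n^{c'}).
\end{equation}

\begin{algorithm}[ht]
\caption{Parallel simulation by refinement of cutoffs}\label{alg}
\begin{algorithmic}[1]
\STATE Give every campaign the grid $\{0,N\}$, and set $z\leftarrow0$
\FOR{phase $r=1$ to $R$}
\STATE $x\leftarrow0$
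\FOR{$i=1$ to $I$}
\STATE For all $c$ at once:
$x^c\leftarrow\min\Bigl\{m^c,\ x^c+\eta\Bigl(1-\dfrac{\tilde S^c(x)}{b^c}-\dfrac{x^c-z^c}{R}\Bigr)_+\Bigr\}$
\ENDFOR
\STATE $\tilde S_r\leftarrow\tilde S(x)$ and $z\leftarrow x$
\STATE Every campaign whose cell $[t_j,t_{j+1}]$ has length at least $2$ adds $\lfloor(t_j+t_{j+1})/2\rfloor$ to its grid. The grid is renumbered, and the number $z^c$ is left unchanged
\ENDFOR
\STATE \textbf{return} $\hat s=\frac1R\sum_r\tilde S_r$
\end{algorithmic}
\end{algorithm}

Let $x_r$ be the position at the end of phase $r$, with $x_0=0$. Let $\bar S_r=\bar S(x_r)$, computed on the grids of that phase. Each phase nearly solves a budget equation.

\begin{lemma}\label{lem:phase}
If all estimates satisfy~\eqref{eq:est}, then
\[
\rho_r^c:=1-\frac{\bar S_r^c}{b^c}-\frac{x_r^c-x_{r-1}^c}{R}
\]
is nonnegative, and it is at most $\eps/12$ unless $x_r^c=m^c$.
\end{lemma}

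The average over phases is then close to the spends of \emph{every} nearly balanced cutoff vector.

\begin{proposition}\label{prop:key}
If all estimates satisfy~\eqref{eq:est}, then for every cutoff vector $\theta$,
\[
|\hat s-S(\theta)|\le\eps\max\{|S(\theta)|,\beta\}+3\imb(\theta).
\]
\end{proposition}

\paragraph{Proof sketch}
If $\theta^c$ is not inside the cell of $c$, both possible cutoffs of $c$ lie on the same side of $\theta^c$. Lemma~\ref{lem:compare} then involves only the expected spend of $c$, which Lemma~\ref{lem:phase} controls. So the randomization of $c$ costs something only when its cell has $\theta^c$ in its interior. The algorithm cannot recognize these phases, but it halves the cell in every phase. Each campaign therefore has at most $\lceil\log_2N\rceil$ of them, whatever the other campaigns do.

\begin{theorem}\label{th:burnout}
Under Assumption~\ref{as:burn}, for every order of the events and every $p\in(0,1/2)$, one can compute in $O(\eps^{-2}\log^4H)$ rounds a vector $\hat s$ such that, with probability at least $1-p$,
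\[
|\hat s-s_N|\le\eps|s_N|+3\,|(s_N-b)_+| .
\]
Each round uses $\mathrm{poly}(H)\log(1/p)$ evaluations of $f$. For single-slot first-price auctions, the algorithm is deterministic and each round is one pass over the bids.
\end{theorem}

The overshoot is at most one payment per campaign, hence at most $KC/N$ under the assumption $f^c<C/N$ of~\cite{heymann}. It vanishes for unit payments and integer budgets.

\paragraph{Insights from Theorem~\ref{th:burnout}}
The number of burnout variables enters the round count only through a logarithm. We can therefore afford one burnout variable for every small unit of money that a campaign might spend. The next section does this.

\section{Parallel simulation of state-dependent rules}
\paragraph{Main theoretical result}
The following theorem needs no assumption on the size of payments, and its bounds do not depend on the scale of $g$.

\begin{theorem}\label{th:main}
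Under Assumption~\ref{as:state}, for every order of the events and every $p\in(0,1/2)$, the following can be computed with success probability at least $1-p$, using $\mathrm{poly}(NK/\eps)\log(1/p)$ evaluations of $g$ per round.
\begin{enumerate}
\item[(a)] In $O(\eps^{-2}\log^4(NK/\eps))$ rounds, a vector $\hat s\ge0$ with $|\hat s-s_N|\le\eps|s_N|$.
\item[(b)] In $O(\eps^{-2}\log^7(NK/\eps))$ rounds, nonnegative vectors $\hat s_0=0,\hat s_1,\dots,\hat s_N$ with
\[
\max_n|\hat s_n-s_n|\ \le\ \sum_{n=1}^N\bigl|\hat s_n-T_n(\hat s_{n-1})\bigr|\ \le\ \eps|s_N| .
\]
\end{enumerate}
\end{theorem}

\paragraph{Proof sketch}
We cut the spend axis of each campaign into short levels, and treat each level as a campaign that burns out when the spend passes it. Random cutoffs produce sets of active levels with gaps, which correspond to no real state. We extend the rule to such sets. The state is read from the lowest active level, and each active level is charged for the part of the increment that lies between itself and the next active level. This extension satisfies Assumption~\ref{as:burn}, so Proposition~\ref{prop:key} gives (a). For (b) we bisect time. The error in (a) is proportional to the revenue of the simulated interval, so the errors made at one depth add up to a small fraction of the total revenue.

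\begin{corollary}\label{cor:times}
Under Assumption~\ref{as:burn}, suppose that $f^c\le v^c$ for a known positive vector $v$. In $O(\eps^{-2}\log^7(NK/\eps))$ rounds of $\mathrm{poly}(NK/\eps)\log(1/p)$ evaluations, one can compute a cutoff vector $\hat\tau$ such that $\imb(\hat\tau)\le\eps B+3|v|$ with probability at least $1-p$.
\end{corollary}

\section{Limits of parallel simulation}\label{sec:limits}
\begin{theorem}\label{th:lower}
Keep only one of the conditions (i) and (ii) in Assumption~\ref{as:burn}, or only one of them in Assumption~\ref{as:state}. Consider a randomized algorithm that makes at most $Q$ evaluations per round and achieves $\mathbb{E}|\hat s-s_N|<|s_N|/4$ for every rule in the resulting class. It needs $\Omega(K/\log(KQ))$ rounds. This holds even for logs of identical events with no overshoot.
\end{theorem}

The hard burnout rule that satisfies (ii) also satisfies the random-order and smoothness assumptions of~\cite{heymann}, with $\gamma=1$, and its payments can be arbitrarily small relative to the budgets. Those assumptions alone therefore cannot reduce the round count much below $K$.

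The next result concerns explicit inputs. In a second-price auction, the highest active bidder pays the second-highest active bid, or zero if it is alone.

\begin{theorem}\label{th:second}
For second-price auctions with budgets and bids in $\{1,2,3\}$, approximating $|s_N|$ within any constant factor is P-hard. If a randomized NC algorithm does so with probability at least $3/4$ on uniformly shuffled logs, then $\mathrm{P}\subseteq\mathrm{RNC}$.
\end{theorem}

Finally, it matters that spending is irreversible.

\begin{proposition}\label{prop:cc}
Allow $g$ to take negative values, and read Assumption~\ref{as:state}(ii) as saying that $\sum_c g^c(e_n,s)$ is nonincreasing in $s$. Then approximating $|s_N|$ within any constant factor is CC-hard, even for rules built from sums, minima and maxima.
\end{proposition}

\section{Discussion}
For monotone rules, long chains of dependent budget exhaustions do not prevent an accurate parallel estimate of the spends. For second-price auctions they do, unless $\mathrm{P}\subseteq\mathrm{RNC}$. The reason is that a losing bidder can change the payments of many others while paying nothing itself.

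Our error is relative to the total revenue, so a very small campaign may be estimated poorly. Some approximation seems unavoidable, since exact first-price replay is CC-hard. The work is near-linear for fixed $\eps$ when~\eqref{eq:closed} applies, but only polynomial for black-box rules, and we have not optimized constants or run experiments. Pacing with indivisible impressions can make $T_n$ discontinuous, and is then outside Assumption~\ref{as:state}. Treating that case, and finding the best dependence on $\eps$, remain open.

\appendix
\section*{Proofs}
We use Hoeffding's inequality~\cite{hoeffding} in the following form. The mean of $M$ samples in $[0,V]$, drawn independently or without replacement, deviates from its expectation by more than $\lambda$ with probability at most $2\exp(-2M\lambda^2/V^2)$.

Summing Assumption~\ref{as:burn} over the events gives, for cutoff vectors $\tau\le\tau'$,
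\begin{equation}\label{eq:mono}
S^c(\tau')\le S^c(\tau)\ \text{ if }\tau'^c=\tau^c,
\qquad\qquad |S(\tau)|\le|S(\tau')|\le V .
\end{equation}
By its definition, $S^c$ is nondecreasing in $\tau^c$ and vanishes when $\tau^c=0$. We can generate the random cutoff of $c$ from a fixed uniform variable $U^c$, taking $t_{j+1}$ when $U^c<q(u)$. This makes $\tau^c$ nondecreasing in $x^c$. Hence, for fixed grids, all these properties also hold for $\bar S$ as a function of $x$.

\begin{proof}[Proof of Lemma~\ref{lem:compare}]
Let $\omega=\max(\tau,\theta)$, which equals $\theta$ on $D$ and $\tau$ outside $D$. By~\eqref{eq:mono},
\[
\max\{|S(\tau)|,|S(\theta)|\}\le|S(\omega)|
\le\sum_{c\in D}S^c(\theta)+\sum_{c\notin D}S^c(\tau).
\]
The two terms of the maximum give the two inequalities.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:ct}]
Let $y=\min(s,s')$ and $y'=\max(s,s')$. By (i), both $T_n(s)$ and $T_n(s')$ lie between $T_n(y)$ and $T_n(y')$. By (ii),
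$|T_n(s)-T_n(s')|\le|T_n(y')|-|T_n(y)|\le|y'|-|y|=|s-s'|$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:phase}]
Fix a phase $r$, so that $z=x_{r-1}$ and $0\le z^c\le m^c\le R$. Put $L=\ln\Lambda\ge1$ and
\[
\rho^c(x)=1-\bar S^c(x)/b^c-(x^c-z^c)/R .
\]

\emph{Growth of a campaign's own spend.}
Fix the positions of the other campaigns. Within a cell, $\bar S^c=Y+q(u)Y'$, where $Y\ge0$ and $0\le Y'\le V$ do not depend on $u$. Since $q'=L\,(q+1/(\Lambda-1))$ and $V/(\Lambda-1)\le\beta$, we have
$\partial\bar S^c/\partial x^c\le L(\bar S^c+b^c)$.
The function $\bar S^c$ is continuous across cells. So raising $x^c$ by $\Delta$ multiplies $\bar S^c+b^c$ by at most $e^{L\Delta}$.

\emph{The residuals stay nonnegative.}
At $x=0$ we have $1\le\rho^c\le2$. Suppose $\rho=\rho(x)\ge0$, let the next iterate be $x+\Delta$, and put $d=\bar S(x+\Delta)-\bar S(x)$. We have $\bar S^c(x)\le2b^c$ and $\rho^c\le2$. By~\eqref{eq:est}, $0\le\Delta^c\le\eta\rho^c$, so $L\Delta^c\le1/6$. The moves of the other campaigns can only lower $\bar S^c$. Therefore
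\begin{equation}\label{eq:d}
d^c\le3b^c\bigl(e^{L\Delta^c}-1\bigr)\le6b^cL\Delta^c\le b^c\rho^c/2 .
\end{equation}
It follows that $\rho^c(x+\Delta)=\rho^c-d^c/b^c-\Delta^c/R\ge0$.

\emph{Contraction.}
Let $W$ and $W'\subseteq W$ be the sets of campaigns whose position is below $m^c$ before and after the step. Put $\Phi=\sum_{c\in W}b^c\rho^c$, and let $\Phi'$ be the same quantity after the step. By~\eqref{eq:mono}, $\sum_c d^c\ge0$, and $d^c\le0$ for $c\notin W$. Together with~\eqref{eq:d}, this gives
\[
-\sum_{c\in W'}d^c\le\frac12\sum_{c\in W\setminus W'}b^c\rho^c .
\]
For $c\in W'$ the step is not truncated, so $\Delta^c\ge\eta(\rho^c-\kappa)$ by~\eqref{eq:est}. Since $\eta/R\le1/2$,
\[
\Phi'=\sum_{c\in W'}\Bigl(b^c\rho^c-d^c-\frac{b^c\Delta^c}{R}\Bigr)
\le\Bigl(1-\frac\eta R\Bigr)\Phi+\frac\eta R\,\kappa B .
\]
Initially $\Phi\le2B$, so after $I$ steps $\Phi\le2Be^{-\eta I/R}+\kappa B\le2\kappa B$. All terms of $\Phi$ are nonnegative. Hence every campaign with $x_r^c<m^c$ has $\rho_r^c\le2\kappa B/\beta=\eps/12$.
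\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:key}]
Write $s=S(\theta)$ and $\bar s=\frac1R\sum_r\bar S_r$. Summing $\rho_r^c\ge0$ over $r$, and using $x_R\ge x_0=0$, gives
\begin{equation}\label{eq:feas}
\bar s\le b .
\end{equation}

In phase $r$, consider a campaign with $x_r^c<m^c$ and cell $[t_j,t_{j+1}]$. Call it \emph{early} if $t_{j+1}\le\theta^c$, and \emph{straddling} if $t_j<\theta^c<t_{j+1}$. Let $\tau_r$ be the random cutoff vector at $x_r$. Let the random set $D_r$ consist of the early campaigns and of the straddling campaigns with $\tau_r^c<\theta^c$. Then $\tau_r\le\theta$ on $D_r$, and $\tau_r\ge\theta$ outside $D_r$. Define
\[
\ell^c=\frac1R\sum_{r=1}^R\mathbb{E}\bigl[(s^c-S^c(\tau_r))\,\one[c\in D_r]\bigr],
\qquad
\lambda^c=\frac\eps4s^c+(s^c-b^c)_+ .
\]

\emph{Step 1: $\ell^c\le\lambda^c$ for every $c$.}
Fix $c$, drop it from the notation, and put $w=\min(s,b)$.

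A phase in which $c$ straddles contributes at most $s=w+(s-b)_+$ to $R\ell$. At most one cell of the grid has $\theta$ in its interior, its length is at least $2$, and each such phase splits it. After $k$ such phases this cell, if it still exists, has length at most $\lceil N/2^k\rceil$. So $c$ straddles at most $\lceil\log_2N\rceil$ times.

A phase in which $c$ is early contributes
\[
s-\bar S_r\le w\,(1-\bar S_r/b)+(s-b)_+
\le w\Bigl(\frac\eps{12}+\frac{x_r-x_{r-1}}R\Bigr)+(s-b)_+ .
\]
The first inequality uses $w\le b$, and the second is Lemma~\ref{lem:phase}. Let $k_r$ be the index of the last grid point not exceeding $\theta$ in phase $r$, and let $k_0=0$. Grid points are never removed, so $k_{r-1}\le k_r\le R$. The campaign is early exactly when $x_r<k_r$. Checking the cases $x_r<k_r$ and $x_r\ge k_r$ separately gives
\begin{align*}
(x_r-x_{r-1})\,\one[x_r<k_r]
&\le\min(x_r,k_r)-\min(x_{r-1},k_r)\\
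&\le\min(x_r,k_r)-\min(x_{r-1},k_{r-1}).
\end{align*}
The right side telescopes, so the sum of $x_r-x_{r-1}$ over the early phases is at most $R$.

The other phases contribute nothing. By the choice of $R$,
\[
\ell\le w\Bigl(\frac\eps{12}+\frac{1+\lceil\log_2N\rceil}{R}\Bigr)+(s-b)_+\le\lambda .
\]

\emph{Step 2: comparison.}
The second inequality of Lemma~\ref{lem:compare}, applied to $D_r$, gives
$|s|-|S(\tau_r)|\le\sum_{c\in D_r}(s^c-S^c(\tau_r))$.
Taking expectations and averaging over $r$, we get $|s|-|\bar s|\le|\lambda|$.

Now let $P=\{c:\theta^c=N,\ \bar s^c>s^c\}$. Since $\tau_r\le\theta$ on $P$, the lemma also applies to $D_r\cup P$. Its first inequality gives
\[
\sum_{c\in P}\bigl(S^c(\tau_r)-s^c\bigr)\le\sum_{c\in D_r\setminus P}\bigl(s^c-S^c(\tau_r)\bigr).
\]
Hence $\sum_{c\in P}(\bar s^c-s^c)\le\sum_{c\notin P}\ell^c\le|\lambda|$. When $\theta^c<N$, \eqref{eq:feas} gives $(\bar s^c-s^c)_+\le(b^c-s^c)_+$. Therefore
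\begin{align*}
|\bar s-s|&=2\,|(\bar s-s)_+|+|s|-|\bar s|\\
&\le3|\lambda|+2\sum_{c:\,\theta^c<N}(b^c-s^c)_+
\ \le\ \frac{3\eps}4|s|+3\imb(\theta).
\end{align*}
Finally, $|\hat s-\bar s|\le K\kappa\beta\le\kappa B=\eps\beta/24$ by~\eqref{eq:est}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:burnout}]
If $V<\beta$, no budget is ever reached and the first round already gives $s_N$. Otherwise $|s_N|\ge\beta$, because either some budget is reached or $|s_N|=V$. The error bound is then Proposition~\ref{prop:key} with $\theta=\theta_*$. The number of rounds is $1+R(I+1)=O(\eps^{-2}\log^4H)$.

To obtain~\eqref{eq:est}, average $S(\tau)$ over
\[
\bigl\lceil2(V/(\kappa\beta))^2\ln(2KR(I+1)/p)\bigr\rceil
\]
fresh independent draws of $\tau$, and add $\kappa\beta/2$ to every coordinate. By Hoeffding's inequality and a union bound, all estimates satisfy~\eqref{eq:est} with probability at least $1-p$. For single-slot first-price auctions, use~\eqref{eq:closed} instead.
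\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}(a)]
Let $V=\sum_n|g(e_n,0)|$. Condition (ii) gives $|s_N|\le V$. Condition (i) gives $s_N\ge s_n\ge T_n(0)=g(e_n,0)$ for every $n$, so $|s_N|\ge V/N$. We may assume $V>0$. Set
\[
\delta=\frac{\eps V}{32N^2K},\qquad J=\lfloor V/\delta\rfloor+1,
\qquad\text{so that}\qquad 2NK\delta\le\frac{\eps}{16}|s_N| .
\]

\emph{A burnout rule on levels.}
The new campaigns are the \emph{levels} $(c,k)$, with $c\in\cC$ and $0\le k<J$, each with budget $\delta$. Let $a$ be an activation vector on levels. Put $\sigma^c(a)=\delta k$, where $(c,k)$ is the lowest active level of $c$, or $\sigma^c(a)=\delta J$ if there is none. For an active level $(c,k)$, put $\nu^{c,k}(a)=\delta k'$, where $(c,k')$ is the next active level above it, or $\nu^{c,k}(a)=+\infty$ if there is none. Inactive levels pay zero, and an active level pays
\[
f^{c,k}(e_n,a)=\Bigl(\min\bigl\{T_n^c(\sigma(a)),\ \nu^{c,k}(a)\bigr\}-\delta k\Bigr)_+ .
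\]
One evaluation of $f$ costs one evaluation of $g$.

\emph{This rule satisfies Assumption~\ref{as:burn}.}
Let $a\le a'$, and write $\sigma=\sigma(a)$ and $\sigma'=\sigma(a')$. Then $\sigma\ge\sigma'$, and $\nu^{c,k}(a)\ge\nu^{c,k}(a')$ for every level active in $a$. Since $T_n$ preserves order, condition (i) follows.

For (ii), let $A\subseteq A'$ be the sets of campaigns that have an active level in $a$ and in $a'$. For $c\in A$, the intervals $[\delta k,\nu^{c,k}(a))$ of its active levels partition $[\sigma^c,\infty)$. So its levels pay $g^c(e_n,\sigma)$ in total, and the same holds for $a'$. For $c\notin A'$ we have $\sigma^c=\sigma'^c$, so order preservation gives $g^c(e_n,\sigma)\ge g^c(e_n,\sigma')$. Therefore
\begin{align*}
|f(e_n,a)|&\le|g(e_n,\sigma)|-\sum_{c\notin A'}g^c(e_n,\sigma)\\
&\le|g(e_n,\sigma')|-\sum_{c\notin A'}g^c(e_n,\sigma')=|f(e_n,a')| .
\end{align*}
The revenue of this rule without budgets is $V$, and its parameter $H$ is $\mathrm{poly}(NK/\eps)$.

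\emph{The true trajectory gives nearly balanced cutoffs.}
Let $\theta^{c,k}$ be the first $n$ with $s_n^c\ge\delta(k+1)$, or $N$ if there is none. Let $y_n$ be $s_n$ rounded down, coordinatewise, to multiples of $\delta$. Under $\theta$, the levels active at event $n$ are exactly those with $\delta k\ge y_{n-1}^c$. Every campaign has such a level, because $s^c_N\le V<\delta J$.

Let $E_k=[\delta k,\delta(k+1))$, with the last interval extended to $+\infty$. At event $n$, level $(c,k)$ pays the length of $E_k\cap[y_{n-1}^c,T_n^c(y_{n-1})]$. Compare this with the length of $E_k\cap[s_{n-1}^c,s_n^c]$. By Lemma~\ref{lem:ct}, the absolute differences, summed over all levels, are at most
\[
|y_{n-1}-s_{n-1}|+|T_n(y_{n-1})-s_n|\le2K\delta .
\]
Let $\mu^{c,k}$ be the length of $E_k\cap[0,s_N^c]$. Summing over $n$ gives $|S(\theta)-\mu|\le2NK\delta$. We always have $\mu^{c,k}\le\delta$, with equality when $\theta^{c,k}<N$. Hence $\imb(\theta)\le2NK\delta$.

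\emph{Conclusion.}
Run Algorithm~\ref{alg} on the levels with accuracy $\eps/2$, sampling as in the previous proof. Let $\hat s^c$ be the sum of its outputs over the levels of $c$. We have $\sum_k\mu^{c,k}=s_N^c$ and $\max\{|S(\theta)|,\delta\}\le\frac{17}{16}|s_N|$. So Proposition~\ref{prop:key} gives
\[
|\hat s-s_N|\le\frac\eps2\cdot\frac{17}{16}|s_N|+4\cdot2NK\delta\le\eps|s_N| .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}(b)]
The first inequality follows from Lemma~\ref{lem:ct} by induction on $n$. For the second, pad the log with events on which $g=0$, so that $N=2^h$, and let $\alpha=\eps/(10(h+1))$. Write $T_{l,r}=T_r\circ\dots\circ T_{l+1}$ and $d(l,r)=|\hat s_r-T_{l,r}(\hat s_l)|$.

First compute $\hat s_N$ by part (a), with accuracy $\alpha$. Then, for $i=0,\dots,h-1$, treat in parallel all dyadic intervals $(l,r]$ of length $N/2^i$. The vectors $\hat s_l$ and $\hat s_r$ are already known. Let $m=(l+r)/2$. The shifted rule $s\mapsto g(e,\hat s_l+s)$ satisfies Assumption~\ref{as:state}. Apply (a) to it on the events in $(l,m]$, with accuracy $\alpha$, and add $\hat s_l$ to the result to obtain $\hat s_m$. Since $g\ge0$,
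\begin{align*}
d(l,m)&\le\alpha\bigl(|T_{l,m}(\hat s_l)|-|\hat s_l|\bigr)
\le\alpha\bigl(|T_{l,r}(\hat s_l)|-|\hat s_l|\bigr)\\
&\le\alpha\bigl(|\hat s_r|-|\hat s_l|+d(l,r)\bigr).
\end{align*}
Lemma~\ref{lem:ct} gives $d(m,r)\le d(l,r)+d(l,m)$.

Let $\Sigma_i$ be the sum of $d(l,r)$ over the dyadic intervals of length $N/2^i$. The terms $|\hat s_r|-|\hat s_l|$ telescope to $|\hat s_N|\le2|s_N|$. Hence
\[
\Sigma_0\le\alpha|s_N|,\qquad
\Sigma_{i+1}+2|s_N|\le(1+2\alpha)\bigl(\Sigma_i+2|s_N|\bigr).
\]
It follows that $\Sigma_h\le2(e^{2\alpha(h+1)}-1)|s_N|=2(e^{\eps/5}-1)|s_N|\le\eps|s_N|$, which is the claim. There are $h+1$ stages of $O(\alpha^{-2}\log^4(NK/\alpha))$ rounds. There are $N$ calls to (a), and we give each failure probability $p/N$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:times}]
Define
\[
\pi^c(s)=\min\Bigl\{1,\frac{(b^c+v^c-s^c)_+}{v^c}\Bigr\},\qquad
g(e,s)=\int_0^1f\bigl(e,(\one[u<\pi^c(s)])_c\bigr)\,du .
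\]
One evaluation of $g$ needs at most $K+1$ evaluations of $f$. Raising $s^c$ by $t$ lowers $g^c$ by at most $t$, lowers no other coordinate of $g$, and does not raise $|g|$. So $g$ satisfies Assumption~\ref{as:state}. Also $g^c(e,s)\le(b^c+v^c-s^c)_+$, so its trajectory stays below $b+v$.

Apply Theorem~\ref{th:main}(b) with accuracy $\eps/3$. Put
\[
\xi^c=\sum_n|\hat s_n^c-T_n^c(\hat s_{n-1})|,\qquad X_n=\sum_{k\le n}g(e_k,\hat s_{k-1}).
\]
Then $3|\xi|\le\eps(B+|v|)$ and $|X_n^c-\hat s_n^c|\le\xi^c$. Considering the last event at which $X^c$ increases shows that $X_N^c\le b^c+v^c+\xi^c$.

Let $\hat\tau^c$ be the first $n$ with $\hat s_n^c\ge b^c$, or $N$ if there is none, and let $y^c=X^c_{\hat\tau^c}$. If $\hat\tau^c<N$, then $y^c\ge b^c-\xi^c$. For $n\le\hat\tau^c$ we have $\pi^c(\hat s_{n-1})=1$. So Assumption~\ref{as:burn} gives $S(\hat\tau)\ge y$ and $|S(\hat\tau)|\le|X_N|$. Hence
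\[
|S(\hat\tau)-y|\le|X_N-y|\le|v|+2|\xi| .
\]
If $S(\hat\tau)$ is replaced by $y$ in the definition of the imbalance, campaign $c$ contributes at most $v^c+\xi^c$. Therefore $\imb(\hat\tau)\le2|v|+3|\xi|\le\eps B+3|v|$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
We reveal a hidden random structure round by round, in the manner of~\cite{kuw}. Let $K$ be a multiple of $8$, let all budgets equal an integer $M\ge1$, and take $N=KM/4$ identical events. Order the campaigns uniformly at random. Call an activation vector \emph{large} if more than $K/2$ campaigns are active.

We define two rules. On a large vector, both charge $1$ to the first active campaign and nothing to the others. On any other vector, $f_1$ charges nothing, and $f_2$ charges $1$ to every active campaign. Then $f_1$ satisfies Assumption~\ref{as:burn}(ii), and $f_2$ satisfies Assumption~\ref{as:burn}(i). With $a^c(s)=\one[s^c<b^c]$, the rule $f_1(a(s))$ satisfies Assumption~\ref{as:state}(ii), and the rule $\min\{f_2(a(s)),(b-s)_+\}$ satisfies Assumption~\ref{as:state}(i). Each of these is evaluated by one call to $f_1$ or $f_2$, so it is enough to treat $f_1$ and $f_2$. In all four cases, the first $K/4$ campaigns spend $M$ each and the others spend nothing.

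Let $k=\lceil3\ln(16KQ)\rceil$, and suppose the algorithm uses at most $K/(8k)$ rounds. Fix its random bits, and clip its outputs to $[0,M]$, which does not increase the error. Consider a surrogate run in which large queries of round $i$ are answered using only the first $ik$ campaigns of the order. The answer is zero if none of them is active.

The queries of round $i$ in this run depend only on the first $(i-1)k$ campaigns of the order. Given these, a large query has at least $3K/8$ active campaigns among the rest. So it is answered wrongly with probability at most $(5/8)^k\le1/(16KQ)$. By a union bound, the real and surrogate runs coincide with probability at least $15/16$.

The surrogate output depends only on the first $K/8$ campaigns of the order. Given these, each of the other $7K/8$ campaigns spends $M$ with probability $1/7$, and nothing otherwise. Any estimate of such a spend has expected error at least $M/7$. So the surrogate has expected error at least $KM/8=|s_N|/2$. Errors never exceed $KM=4|s_N|$. Hence the real run has expected error at least $|s_N|/2-4|s_N|/16=|s_N|/4$. Averaging over the random bits, the same bound holds for some fixed order.
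\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:second}]
Evaluating a circuit of two-input NOR gates is P-complete~\cite{ghr}. We may assume that node $0$ is the constant true, that gate $i\in\{1,\dots,m\}$ reads two earlier nodes, and that gate $m$ is the output. Let $M=8m^3$ and $h=18m^3$.

There are campaigns $G_0,\dots,G_m$ with budget $M$, timers $Z_1,\dots,Z_m$ where $Z_i$ has budget $12iM$, and a campaign $Y$ with budget $2hM$. For each gate $i$ and each of its two inputs $j$, there is one type of event, in which $Z_i$, $G_i$ and $G_j$ bid $3$, $2$ and $1$. In a last type, $Y$ bids $2$ and $G_m$ bids $1$. The log contains $hM$ events of each of these $2m+1$ types.

By \emph{time} $t$ we mean the moment when $\lfloor t(2m+1)M\rfloor$ events have passed. Call an order \emph{balanced} if, at every time $t\le3m+2$, the count of each type is within $M/4$ of $tM$. The cyclic order is balanced and can be produced in logarithmic space. By Hoeffding's inequality and a union bound, a uniformly random order is balanced with probability $1-\mathrm{poly}(m)\,e^{-\Omega(m)}$.

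Fix a balanced order. We show by induction that $G_i$ never pays if node $i$ is true, and that it is exhausted by time $3i+7/4$ if node $i$ is false. A campaign never pays in an event where it bids $1$, since it wins such an event only when it is alone. This settles $i=0$.

Let $i\ge1$. While $Z_i$ is active, $G_i$ pays nothing and stays active. So $Z_i$ pays $2$ for each event of its two types, and it leaves after $6iM$ of them. This happens between times $3i-1/4$ and $3i+1/4$. By then the false inputs of gate $i$ are exhausted, while its true inputs stay active forever. From then on, as long as it is active, $G_i$ pays $1$ exactly on the types that correspond to true inputs. If there is no true input, it never pays. Otherwise at least $3M/2-M/2=M$ such events arrive between times $3i+1/4$ and $3i+7/4$, and $G_i$ is exhausted. This completes the induction.

If the output is true, $Y$ pays $hM=18m^3M$. If it is false, $Y$ pays at most $(3m+2)M$, and the other campaigns pay at most $(6m(m+1)+m)M$ together. The revenue is then at most $18m^2M$. The two cases differ by a factor of at least $m$, which proves both statements.
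\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:cc}]
A comparator replaces the values on two wires by their minimum and their maximum. The complete problem for CC is to find the final value of a given wire in a comparator circuit with Boolean inputs~\cite{ms,cfl}. Take a circuit with $w$ wires and $d$ layers. Use one coordinate for each wire at each depth $0,\dots,d$, and one more as a counter.

All steps apply the same map $T$. It sets depth $0$ to the inputs, sets depth $k\ge1$ to the result of applying layer $k$ to the old values at depth $k-1$, and adds the old value of the given wire at depth $d$ to the counter. This map preserves order. Comparators conserve sums, so $\sum_c(T(s)-s)^c$ equals the sum of the inputs minus the sum of the other wires at depth $d$. This is nonincreasing in $s$.

Start from $0$. Depth $k$ is zero before step $k+1$ and holds its correct values from that step on. So $|s_N|\le(d+1)w$ if the answer is $0$, and $|s_N|\ge N-d-1$ if the answer is $1$. Taking $N$ to be a large multiple of $(d+1)w$ separates the two cases by any desired constant factor.
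\end{proof}

\end{document}
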